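# One-Layer Transformer Provably Fails to Learn One-Nearest Neighbor from Correlated Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2024) showed that gradient descent trains one softmax attention layer to perform one-nearest neighbor (1-NN) prediction in context, provided the labels in a prompt are uncorrelated. We determine how far this assumption can be relaxed. For $N$ examples in fixed dimension $d$, the tolerable pairwise correlation is of order exactly $1/N$. Below $c_d/N$ training succeeds, while some $\pm1$ labels with correlations at most $C_d/N$ keep the model at chance forever. For linear regression prompts with $d\ge4$ and $N$ large, we find a sharp threshold on the noise variance, of order $N^{-2/(d+1)}$ and with an explicit constant. Above it the model learns 1-NN. Below it the model converges to a kernel smoother that is polynomially more accurate than the 1-NN rule that supervised it. For $d=3$, linear prompts need no noise.

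## 1 Introduction

Transformers can solve a new task from examples placed in their prompt, an ability known as in-context learning. A standard way to study it is to train on random prompts and ask which algorithm the model acquires (Garg et al., 2022).

Li et al. (2024) gave an answer for a nonparametric algorithm. They supervise one attention layer with the label of the query's nearest neighbor and show that gradient descent drives the nonconvex loss to zero. Wu and Cao (2026) extended this to $K$ neighbors using chain-of-thought. Both works require the training labels to be exactly uncorrelated given the inputs. This excludes the prompts on which one would normally use a nearest neighbor rule, where nearby inputs have similar labels. The layer can approximate 1-NN for any labels, so one might expect the assumption to be a convenience.

We show that it is essential, keeping the architecture, input distribution, target and initialization of Li et al. Our contributions are as follows.

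- We extend their convergence theorem to pairwise label correlations up to $c_d/N$. We then construct binary labels with correlations at most $C_d/N$ for which the nearest neighbor receives the *least* attention in the context at every step.
- For linear regression prompts, we determine the noise level needed to learn 1-NN, including its leading constant. It is positive for $d\ge4$ and zero for $d=3$.
- We identify what is learned below that level. The limit is a Nadaraya–Watson smoother with risk $\Theta(N^{-4/(d+1)})$, while its teacher has risk $\Omega(N^{-2/(d-1)})$. This occurs with the population loss, no regularization and unlimited training.

## 2 Preliminaries

### 2.1 In-Context Learning Framework: Correlated Labels

Let $d\ge3$ and $N\ge2$. A prompt consists of examples $(x_j,y_j)_{j\le N}$ and a query $z$. The subscript $*$ denotes the example nearest to $z$, and the target is $y_*$.

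**Assumption 1 (Training Distribution).**

1. The points $x_1,\dots,x_N,z$ are i.i.d. uniform on $\mathbb S^{d-1}$, and $z$ is independent of the labeled examples.
2. Given $x=(x_1,\dots,x_N)$, the vectors $y$ and $-y$ have the same law. The labels have finite fourth moments.
3. The matrix $M(x)=\mathbb E[yy^\top\mid x]$ is unchanged when one orthogonal map is applied to all the $x_j$. Its diagonal entries equal a constant $M_0\in[1,2]$.

Li et al. treat $M=I$. The sign symmetry is used in their proof and is stated explicitly by Wu and Cao. Our main example with $M\ne I$ is the following.

**Definition 1 (Linear Prompts).** For $\tau\in[0,1]$, let $y_j=w^\top x_j+\tau\zeta_j$, where $w\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,I_N)$ are drawn independently for each prompt.

### 2.2 One-Layer Softmax Attention Transformers

With tokens $h_j=(x_j,y_j,0)$ and $h_{N+1}=(z,0,1)$, the model and loss are
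$$\hat y_W=\frac{\sum_{j\le N}y_j\exp(h_j^\top Wh_{N+1})}{\sum_{j\le N+1}\exp(h_j^\top Wh_{N+1})},\qquad L(W)=\tfrac12\mathbb E(\hat y_W-y_*)^2 .$$
We split $W$ into blocks $W_{il}$, $i,l\le3$, following the three parts of a token. The loss tends to zero along $\mathrm{diag}(\xi I_d,0,-3\xi)$ as $\xi\to\infty$. Every failure below is therefore a failure of optimization.

### 2.3 Training Dynamics

We run
$$W^{k+1}=W^k-\eta\nabla L(W^k),\qquad W^0=\mathrm{diag}(0,\dots,0,-\sigma),\qquad 0<\eta\le1/25 .$$
We allow $\sigma\in[0,\infty]$. The value $\sigma=\infty$ is the *masked model*, in which the query cannot attend to itself. By Lemma 1 below, $W^k=\mathrm{diag}(a_kI_d,0,-b_k)$.

**Definition 2.** Gradient descent *learns 1-NN* if there is $\sigma_0<\infty$ such that, for every $\sigma\in[\sigma_0,\infty]$,
$$L(W^k)\to0,\qquad a_k\to\infty,\qquad \liminf_k b_k/a_k\ge2 .$$

Here $\sigma_0$ may depend on $N$, $d$, $\eta$ and the label law. The last two limits imply $\hat y_{W^k}\to y_*$ on every prompt on the sphere that has a unique nearest neighbor, whatever its labels.

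## 3 Main Results

Asymptotic statements refer to $N\to\infty$ with $d$ fixed.

### 3.1 Convergence of Gradient Descent under Weak Correlation

**Theorem 1 (The Tolerable Correlation Is of Order $1/N$).**

(a) Suppose Assumption 1 holds with $M_0=1$ and $|M_{ij}|\le2^{-(d+7)/2}/N$ for all $i\ne j$. Then gradient descent learns 1-NN, for every $N\ge2$.

(b) For all large $N$ there are $\pm1$ labels satisfying Assumption 1, with $|M_{ij}|\le720\,d\,4^d/N$ for $i\neq j$, such that for every $\sigma$, $\eta$ and $k\ge1$,
$$a_k<0\qquad\text{and}\qquad L(W^k)\ge\tfrac12-O(1/N).$$

The proof is in Appendix C. The constant prediction $0$ has loss $1/2$, so the model in (b) stays at chance. Since $a_k<0$, it attends most to the farthest example.

### 3.2 A Sharp Noise Threshold for Linear Prompts

The labels in Theorem 1(b) are designed to mislead. Training also fails on the usual regression prompts. For $d\ge4$, put
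$$\nu=\frac{d-1}2,\qquad A=\Big(\frac{2^{\nu-1}\Gamma(d/2)}{\sqrt\pi}N\Big)^{2/(d+1)},\qquad P=\frac{\nu-1}{2^{\nu+1}},\qquad Q=1-\frac1{2^{\nu+1}} .$$
On $(0,\infty)$, the function
$$T(\alpha)=\frac{P\alpha^{\nu+1}-\nu}{Q\alpha^{\nu+2}}$$
increases strictly from $-\infty$ to its maximum
$$t_d=\frac{\nu^2-1}{2(\nu+2)(2^{\nu+1}-1)}\Big(\frac{\nu-1}{\nu(\nu+2)}\Big)^{1/(\nu+1)},$$
and then decreases to $0$. For $0\le t<t_d$, let $\alpha_t$ be the smallest solution of $T(\alpha)=t$.

**Theorem 2 (Noise Threshold).** Let $d\ge4$, and consider linear prompts with $\tau^2A\to t\in[0,\infty]$. The following hold for all large $N$.

(a) If $t>t_d$, gradient descent learns 1-NN.

(b) If $t<t_d$, then for every $\sigma\in[0,\infty]$ we have $b_k\to\infty$, and $a_k$ converges to a finite limit $a_\infty$. Both $a_\infty$ and $\sup_ka_k$ equal $(\alpha_t+o(1))A$, uniformly in $\sigma$ and $\eta$.

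For example, when $d=5$ the critical variance is asymptotic to $\frac3{112}(3N/2)^{-1/3}$. The condition $d\ge4$ cannot be lowered.

**Theorem 3 (No Trap on $\mathbb S^2$).** If $d=3$, gradient descent learns 1-NN from linear prompts for every $N\ge2$ and every $\tau\in[0,1]$.

The proofs are in Appendices D and E.

### 3.3 Behavior of the Trapped Transformer

Let $\mathcal R(a)=\mathbb E(\hat y-w^\top z)^2$ be the regression risk of the masked model with $W_{11}=aI_d$ and the other blocks zero. This model is the Nadaraya–Watson estimator with a Gaussian kernel of bandwidth $a^{-1/2}$. Let $\mathcal R_{\rm NN}=\mathbb E(y_*-w^\top z)^2$ be the risk of the teacher.

**Corollary 1.** In the setting of Theorem 2(b):

1. On test prompts with uniform inputs and independent uniform $\pm1$ labels, $\inf_k\mathbb E(\hat y_{W^k}-y_*)^2\ge1-O(N^{-2/(d+1)})$.
2. We have $\mathcal R(a_\infty)=\Theta(N^{-4/(d+1)})$ and $\mathcal R_{\rm NN}=\tau^2+\Theta(N^{-2/(d-1)})$. If $\tau=0$, then also $\mathcal R(a_\infty)=(1+o(1))\inf_{a\ge0}\mathcal R(a)$.
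3. If $\tau=0$, the limit is a strict local minimum of the masked loss with respect to all entries of $W$ that affect the output.

The proof is in Appendix D. By part 1, no iterate resembles 1-NN under a label shift. By part 2, imitating 1-NN on noiseless prompts selects the asymptotically best bandwidth for the underlying regression problem. Part 3 shows that the trap persists outside the diagonal subspace.

## 4 Sketch of Proof

**Equivalence to a Two-Dimensional System.** Write $s_j=x_j^\top z$, $u_j=1-s_j$, $g_j=u_j-u_*$ and $\kappa=e^{-b}$. For every $d\ge3$, with $\nu=(d-1)/2$, the $u_j$ are i.i.d. on $[0,2]$ with density
$$\rho(u)=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(\nu)}\,\big(u(2-u)\big)^{\nu-1}.$$
At $W=\mathrm{diag}(aI_d,0,-b)$, the examples and the query receive the weights
$$q_j=e^{-au_j}/Z,\qquad q_0=\kappa/Z,\qquad Z=\kappa+\textstyle\sum_je^{-au_j}.$$
Let $r=(q_j-\mathbf 1_{j=*})_{j\le N}$. The loss is $L(a,b)=\frac12\mathbb E[r^\top Mr]$, and we write $\ell(a)=L(a,\infty)$. The following reduction is due to Li et al. when $M=I$.

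**Lemma 1.** Under Assumption 1, $W^k=\mathrm{diag}(a_kI_d,0,-b_k)$, where
$$a_{k+1}=a_k-\tfrac\eta d\,\partial_aL(a_k,b_k),\qquad b_{k+1}=b_k-\eta\,\partial_bL(a_k,b_k).$$
The loss is nonincreasing, both partial derivatives tend to zero, and each coordinate moves by at most $1/4$ per step. For fixed $b$, the map $a\mapsto a-\frac\eta d\partial_aL(a,b)$ is strictly increasing.

The last property gives a *barrier principle*: a step cannot cross a level $a=c$ upward if $\partial_aL(c,b_k)\ge0$, or downward if $\partial_aL(c,b_k)\le0$.

**Convergence.** All our positive results follow from one criterion, which involves only the masked loss.

**Lemma 2.** Under Assumption 1, suppose $\ell'(a)\le-c(1+a)^{-2}$ for some $c>0$ and all $a\ge0$. Then gradient descent learns 1-NN.

**A Barrier at Initialization.** Uniform attention weights all examples equally, whereas the teacher favors those with large Voronoi cells. We give the labels a faint linear trend whose average sign is opposite under these two weightings. Correlations $\varepsilon$ then contribute order $\varepsilon$ to $\partial_aL(0,b)$, against a diagonal contribution of order $1/N$.

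**A Barrier at Intermediate Bandwidth.** At scale $a$, attention averages about $n=N\,\mathbb Ee^{-au_1}\asymp Na^{-\nu}$ examples. On linear prompts, the main $a$-dependent parts of the loss are:

- a squared bias of order $a^{-2}$;
- a variance of order $1/(na)$, caused by the random positions of the examples;
- a gain of order $\tau^2/n$ from copying the teacher's noise.

The variance grows with $a$ exactly when $\nu>1$. The three terms balance at $a\asymp A\asymp\tau^{-2}$. The next lemma makes this precise for the gradient.

**Lemma 3.** Consider linear prompts with $d\ge4$. Let $N\to\infty$ along any sequence of parameters $a\ge0$, $b\in[-1,\infty]$ and $\tau\in[0,1]$.

(i) Suppose $a\to a'<\infty$. Let $m$ and $V$ be the mean and variance of the density proportional to $e^{-a'u}\rho(u)$. Then $\partial_aL\to-mV$ and $\partial_bL=-\frac\kappa n\big(m(1-m)+o(1)\big)$.

(ii) Suppose $a\to\infty$ and $\alpha=a/A$ stays bounded. Then $\partial_bL\le-\frac{\kappa}{na}(\nu-o(1))$, and
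$$\frac{a^3}\nu\partial_aL=-\nu+P\alpha^{\nu+1}-(Q+o(1))\,\tau^2A\,\alpha^{\nu+2}+(\nu-1)\kappa\alpha^{\nu+1}+\kappa^2\alpha^{2\nu+2}+o(1).$$

The terms containing $\kappa$ are nonnegative. So if $T(\alpha)>t$, the level $a=\alpha A$ is a barrier for all $b\ge-1$ at once.

## 5 Conclusion

Whether one attention layer learns 1-NN depends on the labels it is shown, even when the supervision is exact. In the worst case only correlations of order $1/N$ are tolerated. On linear prompts with $d\ge4$, a definite amount of noise is required.

Our results concern population gradient descent in fixed dimension. The two constants in Theorem 1 differ exponentially in $d$. The context length required by Theorem 2 may be very large, because its proof discards terms of relative order $N^{-4/(d^2-1)}$. We have not run experiments, and we leave the regime $N=\mathrm{poly}(d)$ open.

## A Related Works

**In-Context Learning.** The closest works are Li et al. (2024) and Wu and Cao (2026), both for uncorrelated labels. The ratio $2$ in Definition 2 also appears in Wu and Cao's model, where it is obtained by contradiction and crossing arguments. Collins et al. (2024) interpret attention on the sphere as kernel regression and bound the optimal scale when the target is the true function value. There, noise widens the attention window. With a 1-NN target it narrows the window, since $\alpha_t$ increases with $t$.

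**Weak-to-Strong Generalization.** Burns et al. (2024) observed students that outperform their teachers. Proved mechanisms include early stopping (Medvedev et al., 2025) and limited samples or features (Zeinalpour and Najafi, 2026). In Corollary 1 the mechanism is a local minimum of the population loss.

**Tools.** The size bias of Voronoi cells is classical; see Devroye et al. (2017). The variance of a noiseless kernel average, of order $1/(na)$ in our notation, appears in Singer (2006). We use the Chernoff, Rosenthal and Efron–Stein inequalities in their standard forms (Boucheron et al., 2013).

**Notations.** Let $p$ be the weight vector of the masked model and $\dot p=\partial_ap$. Let $e_*$ be the indicator vector of $*$. Put
$$\lambda=1-q_0,\qquad\bar u=\sum_jq_ju_j,\qquad\bar g=\sum_jp_jg_j,\qquad\Phi_1=\sum_jp_j^2g_j .$$
Then $q=\lambda p$, and for $1\le j\le N$,
$$\partial_aq_j=q_j(\bar u-u_j),\qquad\partial_bq_j=q_0q_j,\qquad\dot p_j=p_j(\bar g-g_j),\qquad\|\dot p\|_1\le2\bar g .$$
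In particular, $p_*$ is nondecreasing in $a$ and $\bar g$ is nonincreasing. In the masked model, for any weights $v_j$ that do not depend on $a$,
$$\tfrac12\partial_a\sum_jv_jr_j^2=-\sum_jv_jp_j^2g_j-\bar g\sum_jp_j(v_*p_*-v_jp_j).\tag{1}$$
We also have, for $a\ge0$,
$$\mathbb E\big[\mathbf 1\{\tfrac14\le u_*\le\tfrac12\}\,\Phi_1\big]\ge c(N,d)\,(1+a)^{-2}.\tag{2}$$
Indeed, with probability at least $c'(N,d)/(1+a)$, the value $u_*$ lies in this range and some $j$ has $(1+a)g_j\in[\frac12,1]$. That example has $p_j\ge1/(eN)$.

## B Proof for Lemmas 1 and 2

### B.1 Dynamics of Gradient Descent

Let $W=\mathrm{diag}(aI_d,0,-b)$, so that the attention weights do not depend on $y$. The middle block column of $W$ does not affect the output. The gradients in $W_{21}$ and $W_{23}$ are expectations of cubic forms in $y$, and they vanish by sign symmetry.

The other gradients are quadratic in $y$, so they depend on the labels only through $M$. By orthogonal invariance, the gradients in $W_{13}$ and $W_{31}$ are fixed by every orthogonal map, and hence vanish. The gradient in $W_{11}$ commutes with every orthogonal map and has trace $\partial_aL$. This proves the update formula.

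Along a unit direction in the $(a,b)$ plane, the logit velocities lie in an interval of length $3$. The first two derivatives of $q$ therefore have $\ell_1$ norms at most $3/2$ and $9/2$. Since $|M_{ij}|\le2$ and $\|r\|_1\le2$, the gradient of $L(a,b)$ has norm at most $6$ and its Hessian has norm less than $25$. For $\eta\le1/25$, each step thus lowers the loss by at least $\frac\eta{2d}\|\nabla L(a_k,b_k)\|^2$. The remaining claims of Lemma 1 follow. ∎

### B.2 Convergence of the Loss Function

Constants in this subsection may depend on $N$ and $d$. If $\sigma=\infty$, then $a_k$ increases and $\ell'(a_k)\to0$. Hence $a_k\to\infty$ and the loss tends to zero. We now treat finite $\sigma$.

**Step 1: Estimates for large $a$.** We have $\lambda=(1+p_*e^{au_*-b})^{-1}$ and $1/N\le p_*\le1$. Therefore
$$1-\lambda\le\min(1,e^{au_*-b}),\qquad\lambda(1-\lambda)\le Ne^{-|au_*-b|},\qquad p_j\le e^{-ag_j}.$$
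The variable $u_*$ has a bounded density, as does the pair $(u_*,g_j)$ on the event $j\ne*$. It follows that, uniformly in $b$ as $a\to\infty$,
$$L(a,b)-\tfrac{M_0}2\,\mathbb P(u_*>b/a)\to0,\qquad\mathbb E\bar g+\mathbb E[\lambda(1-\lambda)(1-p_*)]=O(a^{-2}).\tag3$$
If $b\ge(2-\delta)a$, then $2-u\le\delta+|u-b/a|$, and integrating the same bounds gives
$$\mathbb E[(1-\lambda)\bar g]+\mathbb E[\lambda(1-\lambda)(2-u_*)(1-p_*)]\le C(\delta+a^{-1})a^{-2}.\tag4$$

**Step 2: A region without critical points.** Differentiating $q=\lambda p$ gives
$$\partial_aL=\mathbb E[\lambda\,r^\top M\dot p]-\mathbb E[\lambda(1-\lambda)(u_*+\bar g)\,r^\top Mp],\qquad\partial_bL=\mathbb E[\lambda(1-\lambda)\,r^\top Mp].\tag5$$
The first expectation is $\ell'(a)+O(\mathbb E[(1-\lambda)\bar g])$. Since $M\succeq0$, we have $r^\top Mp\le(p-e_*)^\top Mp\le4(1-p_*)$. Also $0\le2-u_*-\bar g\le2-u_*$. By (4) and the hypothesis on $\ell'$, there are $\delta\in(0,1)$, $c'>0$ and $a'\ge1$ such that
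$$\partial_aL+2\partial_bL\le-c'a^{-2}\quad\text{on }\Omega=\{a\ge a',\ b\ge(2-\delta)a\}.\tag6$$

**Step 3: The iterates enter $\Omega$ and stay there.** Enlarge $a'$ so that, by (3), $L$ is bounded away from zero on $\{a\ge a'\}\setminus\Omega$.

The loss is also bounded away from zero on the compact set $[a'-1,a']\times[-\infty,\infty]$, where it is continuous. Indeed, $\hat y$ is continuous in $z$ while $y_*$ is piecewise constant. Zero loss would thus force all labels to agree almost surely, which would give $\ell\equiv0$.

Let $L_0>0$ be a common lower bound on these two sets. For fixed $k$, both $a_k$ and $L(W^k)$ converge to their masked values as $\sigma\to\infty$. So for all large $\sigma$, some iterate has $a_k>a'$ and loss below $L_0$. By Lemma 1, all later iterates lie in $\Omega$. The gradient tends to zero, so (6) gives $a_k\to\infty$.

**Step 4: The loss vanishes.** Suppose $L(W^k)$ has a positive limit. By (3), $b_k/a_k$ converges to a point of $[2-\delta,2)$. Substituting $r^\top Mp=-(1-\lambda)M_0+O(1-p_*)$ into (5) and using (3) gives
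$$\partial_aL\ge M_0\,\mathbb E[\lambda(1-\lambda)^2u_*]-O(a^{-2}).$$
The density of $u_*$ is positive and continuous on $(0,2)$. Hence the event $|a_ku_*-b_k|\le1$ contributes at least $c''/a_k$ to the expectation. Thus $a_k$ eventually decreases, a contradiction. The loss therefore tends to zero, and (3) gives $\liminf b_k/a_k\ge2$. ∎

## C Proof for Theorem 1

### C.1 Convergence under Weak Correlation

Let $\varepsilon=2^{-\nu-4}/N$, which is the bound in part (a). By (1) with $v_j=1$,
$$\ell'(a)\le-\mathbb E\Phi_1+\varepsilon\,\mathbb E[\|r\|_1\|\dot p\|_1]\le-\mathbb E\Phi_1+4\varepsilon\,\mathbb E\bar g .$$

Condition on the index $*$, fix $j\ne*$, and condition on all $u_i$ with $i\ne j$. Then $g_j$ has density proportional to $\rho(u_*+g)$ on $g\ge0$, with $\rho$ extended by zero. Concavity of $u(2-u)$ gives $\rho(u_*+2g)\le2^{\nu-1}\rho(u_*+g)$.

As a function of $g_j$, the weight $p_j$ is $f(g)=e^{-ag}/(c+e^{-ag})$ for some $c\in[1,N-1]$. By Cauchy–Schwarz, $(c+e^{-ag})^2\le(c+1)(c+e^{-2ag})$, so $f(2g)\le Nf(g)^2$. Therefore
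$$\int gf(g)\rho(u_*+g)\,dg=4\int gf(2g)\rho(u_*+2g)\,dg\le2^{\nu+1}N\int gf(g)^2\rho(u_*+g)\,dg .$$
Summing over $j$ gives $\mathbb E\bar g\le2^{\nu+1}N\,\mathbb E\Phi_1$. Hence $\ell'\le-\frac12\mathbb E\Phi_1$, and part (a) follows from (2) and Lemma 2. ∎

### C.2 Construction of the Misleading Labels

**Step 1: A local statistic.** Let $F(R)$ be the normalized measure of a spherical cap of geodesic radius $R$. Put $\Lambda=2^{d-1}$ and $\gamma=1/(24\Lambda)$. Choose $R$ with $NF(R)=\Lambda$, so that $NF(R/2)\to1$. Let $K_j$ count the other examples within distance $R$ of $x_j$, and define
$$\varphi_j=(1-1/\Lambda)^{K_j}-e^{-1}-\gamma\in[-1,1].$$
We claim that
$$\mathbb E\varphi_1\to-\gamma,\qquad\liminf\mathbb E\varphi_*\ge\gamma.\tag7$$
The first limit holds because $\mathbb E(1-1/\Lambda)^{K_1}=(1-1/N)^{N-1}$.

For the second, condition on $z$, the index $*$ and $x_*$. The other examples are i.i.d. uniform outside the cap centered at $z$ whose boundary passes through $x_*$. Let $V$ be the measure of this cap. Then $NV$ converges in law to a standard exponential variable $X$.

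If $V\le F(R/2)$, the empty cap lies within distance $R$ of $x_*$. So each other example is counted in $K_*$ with probability at most $(\Lambda/N-V\mathbf 1\{V\le F(R/2)\})/(1-V)$. Fatou's lemma gives
$$\liminf\mathbb E(1-1/\Lambda)^{K_*}\ge\mathbb E\,e^{-1+X\mathbf 1\{X\le1\}/\Lambda}\ge\frac1e+\frac{1-2/e}{e\Lambda}\ge\frac1e+2\gamma,$$
which proves (7).

Next let $\mu=N^{-1}\sum_j\varphi_jx_j$ and $H=N^{-1}\sum_j\varphi_jx_jx_j^\top$. By invariance, their means are $0$ and $(\mathbb E\varphi_1/d)I$. Resampling $x_i$ changes at most $1+K_i+K_i'$ summands, where $K_i'$ is the new count, and $\mathbb EK_i^2\le\Lambda+\Lambda^2$. By the Efron–Stein inequality, every entry of $\mu$ and $H$ has variance $O(1/N)$. Thus
$$\mu\to0\quad\text{and}\quad H\to-(\gamma/d)I\quad\text{in }L^2.\tag8$$

**Step 2: The labels.** Let $\varepsilon=5d/(\gamma^2N)=720\,d\,4^d/N$, and take $N$ large enough that $d\varepsilon\le1$. Draw $w$ uniformly from $\mathbb S^{d-1}$. Given $x$ and $w$, let the $y_j$ be independent signs with means $\sqrt{d\varepsilon}\,\varphi_j\,w^\top x_j$. Assumption 1 holds, with
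$$M_{ij}=\varepsilon\varphi_i\varphi_j\,x_i^\top x_j+(1-\varepsilon\varphi_j^2)\mathbf 1_{i=j}.$$

**Step 3: The barrier.** At $a=0$ the number $\lambda>0$ is deterministic, and
$$q_j=\lambda/N,\qquad\partial_aq_j=(\lambda/N)(\bar u-1+x_j^\top z).$$
The second term of $M$ contributes at most $4\lambda/N$ in absolute value to $\partial_aL=\mathbb E[r^\top M\partial_aq]$. By (7), (8) and $x_*^\top z\to1$, the first term contributes
$$\varepsilon\lambda\,\mathbb E\big\langle\lambda\mu-\varphi_*x_*,\ (\bar u-1)\mu+Hz\big\rangle\ge\varepsilon\lambda\big(\gamma^2/d-o(1)\big)=(5-o(1))\lambda/N,$$
uniformly in $b$. So for large $N$, $\partial_aL(0,b)>0$ for every $b\in(-\infty,\infty]$.

By Lemma 1 and induction, $a_k<0$ for all $k\ge1$. The nearest neighbor then has the smallest weight in the context, so $q_*\le1/N$. Finally, $2L\ge\mathbb E\|r\|_2^2-4\varepsilon\ge(1-1/N)^2-4\varepsilon$. ∎

## D Proof for Theorem 2 and Corollary 1

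For linear prompts, $M_{ij}=x_i^\top x_j+\tau^2\mathbf 1_{i=j}$. Given $z$ and the $u_j$, the components of the $x_j$ orthogonal to $z$ are independent and centered. Hence
$$2L=\mathbb E\Big[B^2+\sum_jv_jr_j^2\Big],\qquad B=\bar u+q_0-u_*,\qquad v_j=\tau^2+u_j(2-u_j).\tag9$$
Differentiating gives
$$\partial_aL=\mathbb E\Big[B\Big(\bar u^2-\sum_jq_ju_j^2+q_0\bar u\Big)+\sum_jv_jq_j^2(\bar u-u_j)-v_*q_*(\bar u-u_*)\Big],\tag{10}$$
$$\partial_bL=\mathbb E\Big[q_0\Big(-B(1-q_0-\bar u)+\sum_jv_jq_j^2-v_*q_*\Big)\Big].\tag{11}$$

### D.1 Proof for Lemma 3

**Lemma 4.** Let $a\to\infty$ with $a=o(N^{1/\nu})$, and let $\kappa$ stay bounded. Then $a/n\sim(a/A)^{\nu+1}$. Moreover, for $i\in\{1,2\}$ and real $l\ge0$, the following limits hold in every $L^h$, $h<\infty$:
$$n/Z\to1,\qquad au_*\to0,\qquad nq_*\to1,\qquad n^{i-1}\sum_jq_j^i(au_j)^l\to i^{-\nu-l}\,\frac{\Gamma(\nu+l)}{\Gamma(\nu)}.$$

*Proof.* Rescaling $u$ by $a$ and using dominated convergence gives $n\sim A^{\nu+1}a^{-\nu}\to\infty$. The same computation shows that the mean of $n^{-1}\sum_je^{-iau_j}(au_j)^l$ tends to the last limit displayed. The summands are i.i.d., nonnegative and uniformly bounded, so Rosenthal's inequality gives convergence of this normalized sum in every $L^h$.

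We have $\mathbb P(u_*>u)\le e^{-cNu^\nu}$. Since $\nu\ge1$ and $a=o(N^{1/\nu})$, this gives $\mathbb Ee^{hau_*}\to1$ for every $h$.

Finally, $Z\ge e^{-au_*}$, and Chernoff's bound gives $\mathbb P(Z<n/2)\le e^{-n/8}$. By Cauchy–Schwarz, $\mathbb E(n/Z)^h\le2^h+O(n^he^{-n/16})$. So $n/Z$ tends to $1$ in probability and has bounded moments of every order. Hölder's inequality completes the proof. ∎

In case (i) of Lemma 3, $n/Z$ is bounded and tends to $1$, all weights are $O(1/N)$, and $u_*\to0$. Both claims follow from (10), (11) and the law of large numbers.

In case (ii), $a=O(A)=o(N^{1/\nu})$, so Lemma 4 applies. Put $\chi=a/n\sim\alpha^{\nu+1}$, which is bounded. After multiplication by $a^3/\nu$, the three terms of (10) have expectations
$$\begin{aligned}
&(\nu+\kappa\chi)(\kappa\chi-1)+o(1),\\
&2^{-\nu-1}(\nu-1)\chi+(2^{-\nu-1}+o(1))\,\tau^2a\chi+o(1),\\
&-(1+o(1))\,\tau^2a\chi+o(1).
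\end{aligned}$$
In the second line, the part $2u_j$ of $v_j$ gives the coefficient $\frac{2}{\nu}2^{-\nu}\big(\frac{\nu^2}2-\frac{\nu(\nu+1)}4\big)=P$, and the part $-u_j^2$ gives $O(1/n)$. The sum of the three lines is the stated formula. Similarly, (11) gives
$$\partial_bL=-\frac\kappa{na}\Big(\nu+\kappa\chi+(1-2^{-\nu})\tau^2\chi+o(1)\Big).\qquad∎$$

### D.2 Proof for Theorem 2

Lemma 3 holds along arbitrary sequences. By passing to subsequences, it gives signs that are uniform over the ranges used below.

**Above the threshold.** In the masked model $B=\bar g$, and $\bar g^2$ is nonincreasing in $a$. If $a\ge2/\tau^2$, then
$$v_j\le v_*+2g_j\le v_*e^{ag_j},$$
so $v_jp_j\le v_*p_*$. By (1), $\ell'(a)\le-\tau^2\mathbb E\Phi_1$ on this range.

The remaining range is $0\le a\le2/\tau^2=O(A)$. Choose $t'\in(t_d,t)$. By the definition of $t_d$,
$$\sup_{\alpha\ge0}\big(-\nu+P\alpha^{\nu+1}-Qt'\alpha^{\nu+2}\big)<0 .$$
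Lemma 3 with $\kappa=0$ therefore gives $\ell'<0$ on this compact range for all large $N$. Part (a) follows from (2) and Lemma 2.

**Below the threshold.** Fix a small $\delta>0$ with $T(\alpha_t+\delta)>t$, and put $a_\pm=(\alpha_t\pm\delta)A$. In Lemma 3(i) we have $0<m<1$ whenever $a'>0$, because $\rho$ is symmetric about $1$. So for large $N$ and all $b\ge-1$:

1. $\partial_aL\le-c$ and $|\partial_bL|\le C/N$ for $a\in[0,1]$;
2. $\partial_bL<0$ for $a\in[1,a_+]$ and finite $b$;
3. $\partial_aL(a_+,b)>0$;
4. $\ell'<0$ on $[0,a_-]$.

By item 1, $a_k$ reaches $1$ within $d/(c\eta)+1$ steps. During this time $b_k$ falls by $O(1/N)$, so it stays above $-1$. Afterwards, items 1–3 and the barrier principle keep $a_k$ in $[1,a_+]$ and make $b_k$ nondecreasing.

If $b_k$ were bounded, the iterates would accumulate at a critical point, contradicting item 2. Hence $b_k\to\infty$ and $\ell'(a_k)\to0$. By item 4, every limit point of $a_k$ is a zero of $\ell'$ in $[a_-,a_+]$. There are finitely many such zeros, because $\ell$ is real analytic and nonconstant. Since $a_{k+1}-a_k\to0$, the sequence converges. As $\delta$ was arbitrary, part (b) follows. ∎

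### D.3 Proof for Corollary 1

**Part 1.** On these test prompts, the error is $\mathbb E\|r\|_2^2\ge1-2\,\mathbb Eq_*$. At every iterate $q_*\le p_*(a_+)$, and Lemma 4 gives $\mathbb Ep_*(a_+)=O(1/A)$.

**Part 2.** We have $\mathcal R_{\rm NN}=\tau^2+2\,\mathbb Eu_*$. Since $\mathbb P(u_1\le u)\asymp u^\nu$, we have $\mathbb Eu_*\asymp N^{-1/\nu}$. As in (9), $\mathcal R(a)=\mathbb E[\bar u^2+\sum_jv_jp_j^2]$. By Lemma 4, locally uniformly in $\alpha>0$,
$$A^2\mathcal R(\alpha A)\to\nu^2\alpha^{-2}+2^{-\nu}(\nu\alpha^{\nu-1}+t\alpha^\nu).$$
This gives the order of $\mathcal R(a_\infty)$. When $t=0$, the limit is minimized exactly where $P\alpha^{\nu+1}=\nu$, that is, at $\alpha_0$.

It remains to check that $A^2\mathcal R(a)\to\infty$ when $a/A$ tends to $0$ or $\infty$. Put $a''=N^{1/\nu}/\log N$.

- If $a/A\to0$, monotonicity of $\bar u$ gives $\liminf A^2\mathcal R(a)\ge\nu^2/\delta^2$ for every $\delta>0$.
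- If $a/A\to\infty$ and $a\le a''$, Lemma 4 gives $A^2\mathcal R(a)\ge c\,(a/A)^{\nu-1}$.
- If $a\ge a''$, then $\mathcal R(a)\ge\mathbb E[v_*p_*(a'')^2]\ge cN^{-1/\nu}(\log N)^{-2\nu}\gg A^{-2}$.

**Part 3.** In the masked model the logits are $x_j^\top\theta+\beta y_j$, where $\theta=W_{11}z+W_{13}$ and $\beta=W_{21}z+W_{23}$. Let $\ell_z(\theta,\beta)$ be the loss conditional on $z$. It suffices to show that $(a_\infty z,0)$ is a nondegenerate local minimum of $\ell_z$. Indeed, the neighborhood is then uniform in $z$ by invariance, and any change of the four blocks changes $(\theta,\beta)$ for almost every $z$.

The function $\ell_z$ is even in $\beta$ and invariant under orthogonal maps fixing $z$. So its gradient vanishes at this point. Its Hessian is diagonal, with entries for the direction $z$, for unit directions $\omega\perp z$, and for $\beta$.

The first entry is $\ell''(a_\infty)$. Differentiate (10) once more and apply Lemma 4. This shows that $A^4\ell''(\alpha A)$ converges locally uniformly in $\alpha>0$. Its limit must be the derivative of $\lim A^3\ell'(\alpha A)=\nu(P\alpha^{\nu+1}-\nu)/\alpha^3$, and this derivative is positive at $\alpha_0$.

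For the other entries, take $f_j=x_j^\top\omega$ or $f_j=y_j$, and put $\bar f=\sum_jp_jf_j$. The entry is
$$\mathbb E\Big[\mathrm{Cov}_p(y,f)^2+(\hat y-y_*)\sum_jp_j(y_j-\hat y)(f_j-\bar f)^2\Big].$$
Since $\|x_j-z\|^2=2u_j$, the sum is at most $C(1+\|w\|)^3\sum_jp_ju_j^{3/2}$ in absolute value, which is $O(A^{-3/2})$ in $L^2$. By part 2, $\|\hat y-y_*\|_{L^2}=o(A^{-1/2})$. The second term is thus $o(A^{-2})$.

Let $S=\mathrm{Cov}_p(x)$. The first term is $\mathbb E(w^\top S\omega)^2$ or $\mathbb E(w^\top Sw)^2$, and both are at least $(\mathbb E\,\omega^\top S\omega)^2$. By Lemma 4,
$$\mathbb E\,\omega^\top S\omega=\frac1{d-1}\,\mathbb E\sum_jp_j(1-p_j)u_j(2-u_j)\sim\frac1{a_\infty}.$$
All entries are therefore positive for large $N$. ∎

## E Proof for Theorem 3

Work in the masked model, and condition on the index $*$ and on $u_*$. Since $d=3$, the other gaps $g_j$ are i.i.d. uniform on $[0,2-u_*]$. Below, all summation indices exclude $*$.

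If $s_*\le0$, then $v_j\le v_*$, so the integrand of (9) is nonincreasing in $a\ge0$ by (1). If $s_*>0$, we use $v_j-v_*=g_j(2s_*-g_j)$ to write the integrand as
$$v_*\|r\|_2^2+2s_*\Phi_1+\Phi_2,\qquad\Phi_2=\sum_{j\ne l}p_jp_lg_jg_l .$$
We will show that the conditional means of $\Phi_1$ and $\Phi_2$ are nonincreasing in $a>0$. Then (1) gives $\ell'(a)\le-\mathbb E[\mathbf 1\{s_*>0\}v_*\Phi_1]$, also at $a=0$ by continuity. Since $v_*\ge7/16$ on the event in (2), Lemma 2 completes the proof.

Fix $a>0$. Put $X_j=ag_j$ and $D=a(2-u_*)$. Let $m=1-D/(e^D-1)$, the mean of the density proportional to $e^{-x}$ on $[0,D]$.

**Step 1: An integral inequality.** For $c\ge1$ and $Y=c+e^{-x}$, we claim
$$\int_0^Dxe^{-x}Y^{-3}\,dx\le m\int_0^De^{-x}Y^{-3}(1+Y^{-1})\,dx.\tag{12}$$
Substitute $e^{-x}=e^{-D}+(1-e^{-D})s$, so that $\int_0^1x\,ds=m$. The variable $x$ is a concave function of $\log(1/s)$ that vanishes at $s=1$. Hence $x/\log(1/s)$ is nondecreasing in $s$. The function $x/m-\log(1/s)$ thus has integral zero and changes sign from negative to positive. Since $Y^{-3}$ decreases in $s$,
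$$\int_0^1\frac xm\,Y^{-3}\,ds\le\int_0^1\log(1/s)\,Y^{-3}\,ds\le\int_0^1Y^{-3}\,ds+3\int_0^1s\log(1/s)\,Y^{-4}\,ds,$$
where the second inequality is integration by parts.

The primitive of $1-3s\log(1/s)$ that vanishes at zero is
$$s\Big(1-\tfrac34s\big(1+2\log(1/s)\big)\Big)\ge s\big(1-\tfrac32e^{-1/2}\big)\ge0 .$$
As $Y^{-4}$ is positive and decreasing, $3\int s\log(1/s)Y^{-4}\,ds\le\int Y^{-4}\,ds$. This proves (12).

**Step 2: Reduction to one gap.** Differentiating, and symmetrizing in $j,l$, gives
$$-\tfrac a2\partial_a\Phi_1=\sum_jg_jp_j^2\Big[X_j(1-p_j)-\sum_{i\ne j}p_iX_i\Big],$$
$$-\tfrac a2\partial_a\Phi_2=\sum_{j\ne l}g_jg_lp_jp_l\Big[X_j(1-2p_j)-\sum_{i\ne j,l}p_iX_i\Big].$$
Each subtracted term depends on $X_i$ only through $X_ie^{-X_i}Y^{-3}$, with $Y=1/p_*$. By (12), replacing that factor $X_i$ by $m(1+p_*)$ can only lower the two expectations.

For $\pi=p_j$ or $\pi=p_j+p_l$, we have $(1-p_*-\pi)(1+p_*)\le1-\pi$. After symmetrizing again, it suffices to show
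$$\mathbb E[g_jp_j^2(1-p_j)(X_j-m)]\ge0,\qquad\mathbb E[g_jg_lp_jp_l(1-2p_j)(X_j-m)]\ge0 .$$

**Step 3: Comparison of means.** Integrate in $x=X_j$ with the other gaps fixed. Multiplying a density by a nonnegative nondecreasing function, and renormalizing, cannot lower its mean.

In the second expectation, the weight is proportional to $e^{-x}$ times $xY^{-2}(1-2p_j)$. This factor is nonnegative and nondecreasing, because $p_j\le1/2$ and $p_j$ decreases in $x$. So the weighted mean of $x$ is at least $m$.

In the first expectation, the weight is proportional to $xe^{-2x}$ times the nondecreasing function $Y^{-2}(1-p_j)$. The mean under $xe^{-2x}$ on $[0,D]$ is
$$1-\frac{2D^2}{e^{2D}-1-2D}\ \ge\ 1-\frac D{e^D-1}=m,$$
where the inequality is equivalent to $D\le\sinh D$. Both expectations are nonnegative, and Theorem 3 follows. ∎
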